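# How Many Different Solutions Does Many-Objective Multi-Solution Transport Guarantee?

Claude

*Autonomous unpublished manuscript*

## Abstract

Many-objective multi-solution transport (MosT) trains $m$ models for $n$ objectives by alternating optimal transport with multi-gradient descent. Its marginal constraints are meant to keep the models diverse, but that diversity has been defined only through the transport plan. We ask how many of the *models* are guaranteed to stay apart. The answer depends on the remainder of $n$ modulo $m$. For uniform marginals and generic smooth objectives, convex or not, in any dimension $d\ge2$, all $m$ models are guaranteed to stay apart if and only if $m$ divides $n$. With remainder $r\geq 1$, unregularized MosT guarantees between $(r+1)/2$ and $r$ different models. The largest group that can merge has size exactly $\min\{s+t:s\ge1,\ t\ge0,\ m\mid sn+t\}$. With remainder one, all models can converge to the minimizer of a single objective, from an open set of data and initializations and under any amount of diversity regularization. Rounding one marginal restores the full guarantee.

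## 1. Introduction

When there are too many clients or tasks to give each its own model, one can train a few models that specialize. MosT (Li et al., 2024) does this with a transport plan $\Gamma$ between $n$ objectives and $m$ models. Each model takes multi-gradient descent (MGDA) steps on the objectives matched to it, and the plan is then recomputed. Li et al. call the solutions diverse when the columns of $\Gamma$ are nearly orthogonal, and they add a regularizer to encourage this.

Orthogonal columns say that the models receive different objectives. They do not say that the models differ. MGDA stops anywhere in the Pareto set of its objectives, and disjoint groups of objectives can have overlapping Pareto sets. In fact, for strongly convex objectives and suitable $n$ and $m$, MosT *always* has a fixed point with exactly orthogonal columns and $m$ identical models (Proposition 1).

This leads to our question: *starting from different models, how many different models is MosT guaranteed to keep?*

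We first prove a repulsion inequality for generic objectives. Two nearby but unequal models cannot both be nearly Pareto stationary unless the plan splits an objective between them. Along a run, models can therefore merge only around an objective that they all share. We then prove the converse: without regularization, every merging pattern allowed by this rule occurs on an open set of strongly convex instances.

The question thus becomes one about vertices of the transportation polytope, and we answer it in terms of $n \bmod m$ (Theorem 5). The dependence is abrupt. Five models are guaranteed to stay apart on 205 objectives. On 206 objectives, all five can converge to one point.

## 2. Related Work

**Few solutions for many objectives.** Li et al. (2024) prove an $O(1/T)$ stationarity rate for MosT and measure the diversity of its models experimentally. Their theory does not bound distances between models. Other approaches use sums of minima (Ding et al., 2024), set scalarization (Lin et al., 2025) or evolutionary search (Shang et al., 2026). We know of no earlier separation guarantee for MosT.

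**Balanced clustering.** The closest results concern Lloyd iterations with a transport step. For a continuous target measure, these iterations stay away from coinciding centers (Mérigot et al., 2021; Portales et al., 2024). For finite generic data with $m\mid n$, Luo and Mixon (2025) show that every assignment is unique and integral. These works move each center to the centroid of its cell. MGDA may stop on the boundary of a cell, and we allow nonconvex losses, so those arguments do not apply. We borrow the exchange inequality behind power diagrams (Aurenhammer et al., 1998) and the perturbation viewpoint of smoothed analysis (Arthur et al., 2011).

**Transportation polytopes.** Vertices are the feasible matrices with acyclic support (Brualdi, 2006). For uniform marginals, Loukaki (2022) and Etkind and Lev (2022) determine the minimum support size, and the latter determine all support sizes of vertices. We need two other statistics: the largest support of a row, and the fewest rows that meet every column.

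## 3. MosT and Its Guaranteed Diversity

### 3.1 The Algorithm

**Assumption 1.** Each $L_i:\mathbb R^d\to\mathbb R$ is $C^2$, has a $\nu$-Lipschitz gradient, and satisfies $L_i(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

Fix positive probability vectors $\alpha\in\mathbb R^n$ and $\beta\in\mathbb R^m$, and a weight $\tau\ge0$. For models $\theta=(\theta_1,\dots,\theta_m)$, let

$$\Omega=\{\Gamma\in\mathbb R_+^{n\times m}:\Gamma\mathbf 1=\alpha,\ \Gamma^\top\mathbf 1=\beta\},$$

$$V(\theta,\Gamma)=\sum_{i,j}\Gamma_{ij}L_i(\theta_j)+\tau R(\Gamma),\qquad R(\Gamma)=-\sum_i\max_j\Gamma_{ij}.$$

A *plan* is a vertex of $\Omega$. It is *optimal at $\theta$* if it minimizes $V(\theta,\cdot)$ over $\Omega$. Such a plan exists because $V(\theta,\cdot)$ is concave. Write $S_j=\{i:\Gamma_{ij}>0\}$. A set $J$ of models *shares an objective* if $\bigcap_{j\in J}S_j\neq\emptyset$.

At iteration $t$, MosT picks an optimal plan $\Gamma^t$ at $\theta^t$, breaking ties arbitrarily. Each model then takes $K\geq1$ steps

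$$\theta_j\leftarrow\theta_j-\eta\,p_j,\qquad p_j=\text{the minimum-norm point of }\operatorname{conv}\{\Gamma^t_{ij}\nabla L_i(\theta_j):i\in S_j\},$$

with $0<\eta\le1/\nu$. This is the full-batch form of Algorithm 1 of Li et al. (2024). Objectives of weight zero are omitted, since including them would force $p_j=0$. The distance of model $j$ from Pareto stationarity is measured by

$$\mathrm{res}_j=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla L_i(\theta_j):i\in S_j\}\big).$$

### 3.2 Generic Guarantees

If all objectives are equal and strongly convex, all models converge to one point. A guarantee must therefore exclude degenerate instances. We do this with *tilts*, which replace $L_i(x)$ by $L_i(x)+\langle b_i,x\rangle$ for $b_i\in\mathbb R^d$.

**Definition 1 (Guaranteed diversity).** Let $P(\delta)$ be a property of an iterate. MosT *guarantees* $P$ if, for all objectives satisfying Assumption 1, almost every tilt, and every bounded set of initializations, there is a $\delta>0$ such that the following holds. For all but countably many $\eta\in(0,1/\nu]$ and almost every initialization in the set, $P(\delta)$ holds at all but finitely many iterations.

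The *guaranteed diversity* $N$ is the largest $k$ for which MosT guarantees $k$ models at pairwise distances greater than $\delta$.

## 4. Properties of MosT

### 4.1 Separation

**Assumption 2.** At least one of the following holds:

- (a) $\tau=0$;
- (b) $\alpha$ is uniform and $n\beta$ is an integer vector;
- (c) $d\ge n-1$.

**Theorem 1 (Repulsion).** *Let $\mathcal B$ be the closed ball of radius $\rho$ about the origin. Draw the tilts independently and uniformly from the ball of radius $\sigma$. For $\zeta\in(0,1)$, put*

$$M=\max\Big\{\nu\rho,\ \sigma+\max_i\max_{\mathcal B}\|\nabla L_i\|\Big\},\qquad \varepsilon=\zeta^2M\Big(\frac{\sigma}{6dnM}\Big)^{8d+4}.$$

*With probability at least $1-\zeta$, the tilted objectives have the following property. For all $\alpha,\beta,\tau$ satisfying Assumption 2, all $\theta\in\mathcal B^m$, and every optimal plan at $\theta$,*

$$\theta_j\ne\theta_k\ \text{ and }\ S_j\cap S_k=\emptyset\quad\Longrightarrow\quad\max\{\nu\|\theta_j-\theta_k\|,\ \mathrm{res}_j,\ \mathrm{res}_k\}>\varepsilon.\tag{1}$$

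The proof is in Appendix B.1. The idea is that optimality of the plan separates the gradients of two nearby models by a hyperplane. If both models are stationary, the gradients that certify this must lie *in* the hyperplane. That is one condition more than generic objectives can satisfy. For fixed $d$ and $M/\sigma$, the gap is inverse polynomial in $n$.

**Theorem 2 (Separation along runs).** *Under Assumption 2, MosT guarantees that every set of models of diameter at most $\delta$ shares an objective in the current plan.*

The proof, in Appendix B.2, also bounds the number of exceptional iterations. It does not require the matching to stabilize or the iterates to converge.

### 4.2 Merging

We give the space of objectives the norm $|f(0)|+\|\nabla f(0)\|+\sup\|\nabla^2f\|$. An open set of instances then contains all sufficiently small tilts of each of its members.

**Theorem 3 (Shared objectives allow merging).** *Let $d\ge2$ and $\max_i\alpha_i\le\min_j\beta_j$. Let $\Gamma$ be a plan, and partition the models into blocks that each share an objective in $\Gamma$. Suppose that $\tau=0$ or that $\Gamma$ minimizes $R$ over $\Omega$.*

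*Then there is a nonempty open set of strongly convex instances with the following property. For each such instance and every $\epsilon>0$, there is a nonempty open set of initializations, with all $\|\theta^0_j\|\le2$, from which every block has diameter less than $\epsilon$ at every iteration. This holds for all $K$ and all $\eta\le1/\nu$.*

The proof is in Appendix C.1. For $\tau=0$, Theorems 2 and 3 together characterize exactly which groups of models can be arbitrarily close at the same time.

### 4.3 The Role of the Remainder

Now let both marginals be uniform and let $n\ge m\geq 2$. Write

$$n=qm+r,\qquad 1\le r\le m,$$

so that $r=m$ when $m\mid n$. Define two quantities:

- $\kappa(n,m)$ is the largest number of nonzero entries in a row of a plan.
- $D(n,m)$ is the smallest number of rows of a plan whose supports together contain all columns.

**Theorem 4 (Counting).** *We have*

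$$\kappa(n,m)=\min\{s+t:\ s,t\in\mathbb Z,\ s\ge1,\ t\ge0,\ m\mid sn+t\},\tag{2}$$

$$\frac{r+1}2\ \le\ r-\frac{r-1}{\lfloor m/r\rfloor+1}\ \le\ D(n,m)\ \le\ r.\tag{3}$$

*Moreover, $D=r$ if $r\mid m$ or $r(r-1)\le m$, and $D=\lceil m/2\rceil$ if $r=m-1$. Some plan that minimizes $R$ has $r$ rows meeting all columns.*

The proof is in Appendix D. We can now answer our question.

**Theorem 5 (Guaranteed diversity).** *Let the marginals be uniform, $n\ge m\geq2$ and $d\ge2$.*

1. *For every $\tau\ge0$, we have $N\le r$, and $N=m$ if and only if $m\mid n$.*
2. *If $\tau=0$ or $d\ge n-1$, then $N\ge D(n,m)\ge(r+1)/2$.*
3. *If $\tau=0$, then $N=D(n,m)$. Moreover, MosT guarantees that every set of models of diameter at most $\delta$ has at most $\kappa(n,m)$ members, and no smaller bound can be guaranteed.*

*Proof.* Suppose Assumption 2 holds, and take an iterate at which the conclusion of Theorem 2 holds. Every set of diameter at most $\delta$ shares an objective, so it has at most $\kappa$ members.

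Choose a maximal set of models at pairwise distances greater than $\delta/2$. Assign every model to a chosen model within distance $\delta/2$. Each resulting group has diameter at most $\delta$, so it shares an objective. These objectives meet all columns, so there are at least $D$ groups. This proves part 2. It also gives $N=m$ when $m\mid n$, since then Assumption 2(b) holds and $D=m$.

For $N\le r$, apply Theorem 3 to the $R$-minimizing plan of Theorem 4, with at most $r$ blocks. For $\tau=0$, apply it also to plans attaining $D$ and $\kappa$. ∎

## 5. Collapse during Training

In Theorem 3, models that start close are never pushed apart. With remainder one, MosT can also pull well-separated models together.

**Theorem 6 (Total collapse).** *Let $n=qm+1$ with $q\ge1$ and $m\geq2$. Let $d\ge2$, let the marginals be uniform, and let $L_i(x)=\frac12\|x-x_i\|^2$. There is a nonempty open set of data $(x_i)$ and initializations on which, for all $\tau\ge0$, $K\ge1$ and $\eta\le1$,*

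$$\theta_j^t-x_n=\Big(1-\frac{\eta}{nm}\Big)^{Kt}(\theta_j^0-x_n)\qquad\text{for all }j\text{ and }t.$$

*Throughout the run, the optimal plan is unique and minimizes $R$. Any two of its columns have cosine similarity $1/(qm^2+1)$.*

All models therefore converge to the minimizer of one objective, while the plan's cosine score for diversity is nearly perfect. In the example of Appendix C.2, deleting that objective makes the same initialization converge to $m$ different models with zero transport cost.

The condition $\theta_j\ne\theta_k$ in Theorem 1 cannot be dropped, even when $m\mid n$.

**Proposition 1 (Collapsed fixed points).** *Let the marginals be uniform, $m$ be a prime power, $m\mid n$ and $n\ge m(d+1)$. For any strongly convex objectives and any $\tau\geq0$, there are identical models $\theta_1=\dots=\theta_m$ and an optimal plan with pairwise disjoint column supports such that every $\mathrm{res}_j$ is zero.*

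This follows from the topological Tverberg theorem (Appendix C.3). By Theorem 2, generic runs stay away from these fixed points.

## 6. Applications

**Problem sizes.** The table evaluates Theorem 5 for $\tau=0$ at the sizes used by Li et al. (2024). For FEMNIST we take $m=5$, as in their synthetic experiments. These are worst-case guarantees for each size, not claims about the reported runs.

| Setting | $n$ | $m$ | Guaranteed diversity | Largest merging group |
|---|---|---|---|---|
| Synthetic federated | 30 | 5 | 5 | 1 |
| FEMNIST | 206 | 5 | 1 | 5 |
| Office-Caltech10 | 4 | 4 | 4 | 1 |
| DomainNet | 6 | 4 | 2 | 2 |
| Prompt learning | 128 | 3 | 2 | 2 |

**Choosing the marginals.** The loss of diversity is easy to avoid.

**Corollary 1.** *Let $\alpha$ be uniform, $\min_j\beta_j\ge1/n$, $d\ge2$ and $\tau\ge0$. Then $N=m$ if and only if $n\beta$ is an integer vector.*

*Proof.* If $n\beta$ is integral, no plan splits a row (Appendix A), and Theorem 2 applies. Otherwise every plan splits a row. Apply Theorem 3 to a plan minimizing $R$, with two models that share that row as one block. ∎

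Giving each model capacity $\lfloor n/m\rfloor/n$ or $\lceil n/m\rceil/n$ thus restores the full guarantee for every $n\geq m$. The same rounding can be applied when $\beta$ is relaxed, as in the curriculum of Li et al.

## 7. Conclusion

For generic objectives, MosT keeps apart models that share no objective, and models that share one can merge. With uniform marginals, the number of different solutions it guarantees is the remainder $r$ up to a factor of two, and the regularizer cannot raise it above $r$.

Our analysis assumes full gradients and an exact solver that returns a vertex. We prove no nontrivial lower bound on $N$ when $\tau>0$, $d<n-1$ and $m\nmid n$ all hold. A closed formula for $D(n,m)$ at every remainder, and the best dependence of the gap on $d$, also remain open.

## Appendix A. Background on Plans and MGDA

We use three standard facts (Brualdi, 2006, Chapter 8).

- A matrix in $\Omega$ is a vertex exactly when its bipartite support graph is a forest.
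- A vertex is the only matrix in $\Omega$ supported within its forest.
- If all marginals are integer multiples of a number $u$, so are all entries of a vertex.

In particular, under Assumption 2(b), every plan has one nonzero entry per row.

**Lemma 1 (Exchange).** *Under Assumption 2(a) or 2(b), an optimal plan satisfies*

$$L_i(\theta_j)-L_i(\theta_k)\le L_{i'}(\theta_j)-L_{i'}(\theta_k)\qquad(i\in S_j,\ i'\in S_k).$$

*Proof.* Under (b), $R=-1$ at every plan. So in both cases an optimal plan minimizes the linear cost among vertices, and hence over $\Omega$. If the inequality failed, moving a little mass from $(i,j),(i',k)$ to $(i,k),(i',j)$ would lower that cost. ∎

**Lemma 2 (Sharing).** *If every two models in $J$ share an objective in a plan, then $J$ shares an objective.*

*Proof.* Two columns of a forest have at most one common row. Consider three columns in $J$. If their three pairwise common rows were distinct, they would form a 6-cycle. So one row meets all three. Hence the common row of two fixed columns of $J$ meets every column of $J$. ∎

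The minimum-norm point satisfies $\langle\Gamma_{ij}\nabla L_i(\theta_j),p_j\rangle\ge\|p_j\|^2$ for $i\in S_j$. Smoothness, $\Gamma_{ij}\le1$ and $\eta\le1/\nu$ then give the usual descent estimate

$$\Gamma_{ij}\big(L_i(\theta_j-\eta p_j)-L_i(\theta_j)\big)\le-\tfrac\eta2\|p_j\|^2\qquad(i\in S_j).\tag{4}$$

Let $\omega$ be the smallest positive entry of any plan. For uniform marginals, $\omega\ge1/(nm)$. The vector $p_j$ is a convex combination of the unweighted gradients multiplied by a scalar that is at least $\omega$. Therefore

$$\|p_j\|\ge\omega\,\mathrm{res}_j.\tag{5}$$

## Appendix B. Separation Proofs

### B.1 Proof of Theorem 1

Write $g_i=\nabla L_i+b_i$, so that $\|g_i\|\le M$ on $\mathcal B$. Let $E_\gamma$ be the event that there exist a point $z\in\mathcal B$, a unit vector $v$, disjoint nonempty sets $A,A'\subseteq[n]$ of size at most $d+1$, and probability vectors $\lambda,\lambda'$ on them such that

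$$\Big\|\sum_{i\in A}\lambda_ig_i(z)\Big\|\le\gamma,\qquad\Big\|\sum_{i\in A'}\lambda'_ig_i(z)\Big\|\le\gamma,\qquad|\langle g_i(z),v\rangle|\le\gamma\quad(i\in A\cup A').\tag{6}$$

**Lemma 3.** *Put $w=3(d+1)$. For $0<\gamma\le M$,*

$$\Pr(E_\gamma)\le2d\,n^{2d+2}(wM/\sigma)^{4d}\,\gamma/M.$$

*Proof.* Fix $A$ and $A'$, and let $a=|A|+|A'|$. We use three kinds of nets.

- A $(\gamma/\nu)$-net of $\mathcal B$ with at most $(3M/\gamma)^d$ points.
- A $(\gamma/M)$-net of the unit sphere with at most $2d(3M/\gamma)^{d-1}$ points.
- For $\lambda$, the probability vectors with denominator $\lceil|A|M/\gamma\rceil$. They form a $(\gamma/M)$-net in $\ell_1$ with at most $(wM/\gamma)^{|A|-1}$ points. We do the same for $\lambda'$.

The first two are the usual volume bounds. The product net has at most $2d(wM/\gamma)^{2d+a-3}$ points. If (6) holds somewhere, it holds at a net point with $3\gamma$ in place of $\gamma$.

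Fix a net point. In each of $A$ and $A'$, choose a *pivot* of weight at least $1/(d+1)$. Each of the other $a-2$ tilts must lie in a fixed slab of width $6\gamma$. The volume ratio of the unit balls in dimensions $d-1$ and $d$ is at most $d/2$. So each slab has probability at most $3d\gamma/\sigma\le w\gamma/\sigma$.

Given those tilts, each pivot tilt must lie in a fixed ball of radius $w\gamma$. By independence, the net point succeeds with probability at most $(w\gamma/\sigma)^{2d+a-2}$.

The union bound over the net is $2d(wM/\sigma)^{2d+a-2}\gamma/M$. Finally, $a\le2d+2$, $M\ge\sigma$, and there are at most $n^{2d+2}$ pairs $(A,A')$. ∎

**Lemma 4.** *Let $\xi=\sqrt{\varepsilon/M}\le1/(6d)$. If (1) fails, then $E_\gamma$ holds with $\gamma=(2d+3)\xi M$.*

*Proof.* Take $\theta_j\ne\theta_k$ violating (1), and let $z$ be their midpoint. On the segment between them, each $g_i$ is within $\varepsilon/2$ of $g_i(z)$. By Carathéodory's theorem, there are probability vectors $\lambda$ on $A\subseteq S_j$ and $\lambda'$ on $A'\subseteq S_k$, with $|A|,|A'|\le d+1$, such that

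$$\Big\|\sum_A\lambda_ig_i(z)\Big\|\le\tfrac32\varepsilon,\qquad\Big\|\sum_{A'}\lambda'_ig_i(z)\Big\|\le\tfrac32\varepsilon.$$

The sets $A$ and $A'$ are disjoint. We claim that some unit vector $v$ satisfies

$$\lambda_i|\langle g_i(z),v\rangle|\le5\varepsilon\quad(i\in A),\qquad\lambda'_i|\langle g_i(z),v\rangle|\le5\varepsilon\quad(i\in A').\tag{7}$$

Under Assumption 2(c), omit one index from each of $A$ and $A'$. Choose $v$ orthogonal to the remaining gradients, of which there are at most $n-2<d$. The two norm bounds give (7) for the omitted indices.

Under 2(a) or 2(b), take $v=(\theta_j-\theta_k)/\|\theta_j-\theta_k\|$. Let $y_i$ be the average of $\langle g_i,v\rangle$ over the segment, which is the difference quotient of the tilted objective. Then $|y_i-\langle g_i(z),v\rangle|\le\varepsilon/2$. Hence $\bar y=\sum_A\lambda_iy_i$ and $\bar y'=\sum_{A'}\lambda'_iy_i$ both lie in $[-2\varepsilon,2\varepsilon]$.

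Lemma 1 gives $y_i\le\bar y'\le2\varepsilon$ for $i\in A$. The numbers $\lambda_i(2\varepsilon-y_i)$ are thus nonnegative, and their sum is $2\varepsilon-\bar y\le4\varepsilon$. It follows that $\lambda_i|y_i|\le4\varepsilon$. This gives (7) on $A$, and the argument for $A'$ is symmetric.

Now discard the indices of weight below $\xi$ and renormalize. Each set loses weight at most $(d+1)\xi\le1/2$. The new convex combinations have norm at most

$$2\big(\tfrac32\varepsilon+(d+1)\xi M\big)\le(2d+3)\xi M=\gamma.$$

By (7), every retained index has $|\langle g_i(z),v\rangle|\le5\varepsilon/\xi=5\xi M\le\gamma$. ∎

For the $\varepsilon$ of Theorem 1, we have $\xi=\zeta(\sigma/6dnM)^{4d+2}\le1/(6d)$, so $\gamma\le M$. Since $w\le6d$ and $2d(2d+3)\le(6d)^2$, Lemmas 3 and 4 bound the failure probability by

$$2d(2d+3)\,n^{2d+2}(wM/\sigma)^{4d}\,\xi\le(6dnM/\sigma)^{4d+2}\,\xi=\zeta.\qquad∎$$

### B.2 Proof of Theorem 2

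We first exclude exact collisions. Discarding exceptional step sizes in this way is familiar from nonsmooth optimization (Bianchi et al., 2022).

**Lemma 5.** *For all but countably many $\eta$ and almost every initialization, the models are pairwise different at every iteration.*

*Proof.* Fix a plan, a column $j$ and a nonempty set $A\subseteq S_j$. Let $U_A$ be the open set of $x$ at which the vectors $\Gamma_{ij}\nabla L_i(x)$, $i\in A$, are affinely independent. On $U_A$, the projection $p_A(x)$ of the origin onto their affine hull is $C^1$.

A minimum-norm point lies in the relative interior of a simplex spanned by some of the generating vectors. So at every $x$ we have $p_j(x)=p_A(x)$ for some $A$ with $x\in U_A$.

Each $x$ belongs to at most $d$ of the sets

$$Z_\eta=\{x\in U_A:\det(I-\eta\,Dp_A(x))=0\}.$$

Hence only countably many $Z_\eta$ have positive measure. Exclude these values of $\eta$ for each of the finitely many choices of plan, $j$ and $A$. For any other $\eta$, the map $x\mapsto x-\eta p_A(x)$ is a local diffeomorphism off a null set. Preimages of null sets under each MGDA step are therefore null.

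For a fixed finite sequence of plans, $\theta_j^t=\Psi_j(\theta_j^0)$, where $\Psi_j$ is a composition of such steps. Each $\Psi_j$ is continuous and has null fibers. By Fubini's theorem, the set where $\Psi_j(\theta_j^0)=\Psi_k(\theta_k^0)$ is null for $j\ne k$. There are only countably many finite sequences of plans. ∎

Apply Theorem 1 for all positive integers $\sigma,\rho$, and let $\zeta\to0$. For almost every tilt, every ball then admits some $\varepsilon>0$ for which (1) holds. Fix such a tilt.

By (4) and optimality of the plans, $V(\theta^t,\Gamma^t)$ is nonincreasing. The tilted objectives are bounded below and coercive, and each column has an entry of size at least $\omega$. So all runs from a bounded set of initializations remain in one ball. Take $\varepsilon$ for that ball, and put $\delta=\varepsilon/\nu$.

Consider a run as in Lemma 5. Suppose that at some iteration two models with disjoint supports are within distance $\delta$. By (1), one of them has residual greater than $\varepsilon$. By (4) and (5), $V$ then decreases by at least $\eta\omega^2\varepsilon^2/2$. This can happen at most

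$$\frac{2\big(V(\theta^0,\Gamma^0)-\inf V\big)}{\eta\,\omega^2\varepsilon^2}$$

times. At every other iteration, any two models within distance $\delta$ share an objective. Lemma 2 completes the proof. ∎

## Appendix C. Merging Proofs

### C.1 Proof of Theorem 3

Let $J_1,\dots,J_H$ be the blocks, and let $c_h$ be a row shared by $J_h$. After merging blocks, we may assume that the $c_h$ are distinct. Write $i\sim h$ if row $i$ meets a column of $J_h$. Since the support is a forest, a row $i\ne c_h$ meets at most one such column.

**Values.** Draw an arc $h\to h'$ if $h\ne h'$ and $c_h\sim h'$. The stars $\{c_h\}\cup J_h$ are disjoint subtrees of the support forest, so this digraph is acyclic. Choose $\psi_h\in\{0,3,\dots,3(H-1)\}$ with $\psi_{h'}\ge\psi_h+3$ along every arc. Set

$$\ell_{ih}=\begin{cases}\psi_h&\text{if }i\sim h,\\3H&\text{otherwise.}\end{cases}$$

**Gradients.** Choose distinct unit vectors $z_1,\dots,z_H$. For $j\in J_h$, choose distinct unit vectors $u_j$ so close to $z_h$ that $\langle u_j,z_{h'}-z_h\rangle<0$ for all $h'\ne h$. This is possible because $d\ge2$. For a large constant $W$, set

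$$g_{ih}=\begin{cases}0&\text{if }i=c_h,\\Wu_j&\text{if }i\ne c_h\text{ meets column }j\in J_h,\\Wz_h&\text{if }i\not\sim h.\end{cases}$$

**Objectives.** Define

$$Q_{ih}(x)=\ell_{ih}+\langle g_{ih},x-z_h\rangle+\tfrac12\|x-z_h\|^2.$$

We claim that $Q_{ih}(z_{h'})<\ell_{ih'}$ for all $h'\ne h$. For $i\ne c_h$, this holds once $W$ is large. For $i=c_h$, the left side is at most $\psi_h+2$ and the right side is at least $\psi_h+3$.

Thus $\max_hQ_{ih}$ equals $Q_{ih}$ near $z_h$. This maximum is $\frac12\|x\|^2$ plus a maximum of affine functions. Convolve the latter with a smooth radial probability density of sufficiently small support. The result is a smooth, 1-strongly convex objective $L_i$ with bounded Hessian that still equals $Q_{ih}$ near each $z_h$.

**Nearby stationary models.** Let $(\tilde L_i)$ be any instance in a sufficiently small neighborhood of $(L_i)$. Let $\tilde z_h$ minimize $\tilde L_{c_h}$. It is close to $z_h$.

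If $J_h=\{j\}$, put $f_j=\tilde L_{c_h}$. If $|J_h|\ge2$ and $j\in J_h$, then $\Gamma_{c_hj}<\alpha_{c_h}\le\beta_j$. So column $j$ contains another row $a_j$, and we put $f_j=\tilde L_{c_h}+s\tilde L_{a_j}$ for small $s>0$.

Let $\theta_j(s)$ minimize $f_j$. In the second case, the implicit function theorem gives

$$\theta_j(s)=\tilde z_h+sv_j+o(s),\qquad v_j=-\nabla^2\tilde L_{c_h}(\tilde z_h)^{-1}\nabla\tilde L_{a_j}(\tilde z_h).$$

For the unperturbed instance, $v_j=-Wu_j$.

**The plan is uniquely optimal.** Choose potentials with $\phi_i+\chi_j=\tilde L_i(\theta_j(s))$ on the support forest. Normalize one column in each tree by $\chi_j=\psi_h$, where $j\in J_h$. The potentials depend continuously on the costs. For the unperturbed instance at $s=0$, they are $\phi_i=0$ and $\chi_j=\psi_h$ for all $j\in J_h$.

Consider a pair $(i,j)$ outside the support, with $j\in J_h$, and its slack $\tilde L_i(\theta_j(s))-\phi_i-\chi_j$.

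If $i\not\sim h$, the unperturbed slack is $3H-\psi_h\ge3$. It stays positive for small perturbations and small $s$.

Otherwise $i\ne c_h$, and $i$ meets a column $k\in J_h$ with $k\neq j$. Using the support edges $(i,k)$, $(c_h,k)$ and $(c_h,j)$, the slack equals

$$\big[\tilde L_i(\theta_j(s))-\tilde L_i(\theta_k(s))\big]-\big[\tilde L_{c_h}(\theta_j(s))-\tilde L_{c_h}(\theta_k(s))\big]=s\,\langle\nabla\tilde L_i(\tilde z_h),v_j-v_k\rangle+o(s).$$

For the unperturbed instance, the coefficient of $s$ is $W^2(1-\langle u_j,u_k\rangle)>0$. It stays positive on a neighborhood of instances.

For each instance in this neighborhood and all small $s>0$, every slack outside the support is therefore positive. By complementary slackness, $\Gamma$ is the unique minimizer of the linear cost at $\theta(s)$, and also at all nearby models. If $\Gamma$ minimizes $R$, it is the unique minimizer of $V$ there for every $\tau\geq0$.

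**The run is trapped.** Fix $s$ so small that each block of $\theta(s)$ has diameter less than $\epsilon$. For $\epsilon'>0$, consider the open set

$$\mathcal U=\prod_j\{x:f_j(x)<\min f_j+\epsilon'\}.$$

By strong convexity, $\mathcal U$ shrinks to $\theta(s)$ as $\epsilon'\to0$. Choose $\epsilon'$ so that, throughout $\mathcal U$, the plan $\Gamma$ is uniquely optimal, all blocks have diameter less than $\epsilon$, and all models have norm at most 2. By (4), steps taken with plan $\Gamma$ do not increase any $f_j$. Hence a run that starts in $\mathcal U$ never leaves it. ∎

### C.2 Proof of Theorem 6

Partition $[n-1]$ into groups $G_1,\dots,G_m$ of size $q$. Impose the open conditions

$$\langle x_i-x_n,\theta_k^0-x_n\rangle<\langle x_i-x_n,\theta_j^0-x_n\rangle<0\qquad(i\in G_j,\ k\ne j).\tag{8}$$

To see that they can be met, take a unit vector $e$ and distinct unit vectors $u_j$ with $\langle u_j,e\rangle>1/2$. Set $x_n=0$, $x_i=u_j$ for $i\in G_j$, and $\theta_j^0=u_j-2e$.

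For any data satisfying (8), translate so that $x_n=0$. Let $\Gamma$ send $G_j$ entirely to column $j$ and split row $n$ equally. Up to row and column constants, the cost of the pair $(i,j)$ is $-\langle x_i,\theta_j\rangle$. By (8), $\Gamma$ uniquely minimizes the linear cost. It also minimizes $R$, being the plan of Appendix D.2 with $r=1$.

Let $p=\theta_j/(nm)$, the weighted gradient of objective $n$. For $i\in G_j$, condition (8) gives

$$\Big\langle\frac{\theta_j-x_i}{n},\,p\Big\rangle\ge\frac{\|\theta_j\|^2}{n^2m}\ge\|p\|^2.$$

So $p$ is the minimum-norm point. Each step multiplies every model by $1-\eta/(nm)$, which preserves (8). Induction gives the formula. Two columns have inner product $(nm)^{-2}$, and each has squared norm $q/n^2+(nm)^{-2}$, which gives the cosine. ∎

If objective $n$ is deleted from the explicit example, the models keep the form $u_j-ce$ with a common $c$. Each group $G_j$ stays with model $j$, and $c$ decreases geometrically to zero.

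### C.3 Proof of Proposition 1

We use the topological Tverberg theorem (Bárány et al., 1981; Özaydin, 1987; Volovikov, 1996). If $m$ is a prime power, every continuous map to $\mathbb R^d$ from a simplex with at least $(m-1)(d+1)+1$ vertices sends points of $m$ pairwise disjoint faces to one point.

Apply it to the continuous map $\lambda\mapsto\arg\min_x\sum_i\lambda_iL_i(x)$. We obtain a point $z$ that is Pareto stationary for each of $m$ disjoint sets of objectives. By Carathéodory's theorem, shrink each set to at most $d+1\le n/m$ elements. Then distribute the unused objectives so that each set has exactly $n/m$ elements.

The resulting plan minimizes $R$. At $(z,\dots,z)$ all plans have the same linear cost, so this plan is optimal. ∎

## Appendix D. Counting Proofs

Throughout this proof of Theorem 4, we rescale plans so that rows sum to $m$ and columns sum to $n$.

### D.1 The Largest Row

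**Upper bound.** Delete a row with $c$ nonzero entries $a_1,\dots,a_c$ from the support forest. Its neighboring columns lie in different components. If component $u$ has $k_u$ columns and $l_u$ rows, then

$$a_u=k_un-l_um>0,\qquad\sum_ua_u=m,\qquad\sum_uk_u\le m.$$

For $s,t$ as in (2), each $sa_u+tk_u$ is a positive multiple of $m$. Summing over $u$ gives $cm\le(s+t)m$.

**Lower bound.** We use the classical convex-hull description of continued fractions (Fulton, 1993, §2.6). Let

$$\Lambda=\{(k,a)\in\mathbb Z^2:a\equiv kn\pmod m\},\qquad P=\operatorname{conv}\{(k,a)\in\Lambda:k\ge0,\ a\ge1\}.$$

The lattice contains $(m,0)$ and $(0,m)$. The boundary of $P$ consists of a vertical ray on $k=0$, finitely many bounded edges, and a horizontal ray.

The ray from the origin through $(m,m)$ enters $P$ on a nonvertical edge. Choose consecutive lattice points $w,w'$ of that edge whose segment contains the entry point. Let $\varphi$ be the linear functional equal to 1 on the edge. Then $\varphi\ge1$ on $P$.

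Any nonzero lattice point of the triangle $0,w,w'$ lies in $P$, so it equals $w$ or $w'$. Hence $w,w'$ is a basis of $\Lambda$, and $\varphi$ takes integer values on $\Lambda$. Put $t=\varphi(m,0)\ge0$ and $s=\varphi(0,m)\ge1$. Then $\varphi(k,a)=(tk+sa)/m$. Since $(1,n)\in\Lambda$, we have $m\mid sn+t$.

The point $(m,m)$ is a nonnegative integer combination of $w$ and $w'$. It is therefore a sum of exactly $\varphi(m,m)=s+t$ lattice points $(k_u,a_u)$, each with $k_u\geq0$ and $a_u\ge1$. A summand with $k_u=0$ would have $a_u\ge m$ and would be the only summand, which is impossible. So every $k_u\ge1$.

The integers $l_u=(k_un-a_u)/m$ are nonnegative because $a_u\le m\le n$, and they sum to $n-1$. Divide the columns into groups of sizes $k_u$ and the first $n-1$ rows into groups of sizes $l_u$. Give $a_u$ units of row $n$ to one column of group $u$. The remaining demand of that group is $l_um$. Fill it from its $l_u$ rows using a vertex of the corresponding transportation polytope.

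The resulting support is a forest, and row $n$ has $s+t$ nonzero entries. This proves (2).

### D.2 A Plan Minimizing the Regularizer

We use one step of the Euclidean construction of Loukaki (2022) and Etkind and Lev (2022). Give each column $q$ whole rows, which leaves $r$ rows. Each of these gives $r$ units to a column of its own. If $r<m$, distribute their remaining $m-r$ units each among the other $m-r$ columns, which need $r$ units each, using a vertex.

The support is a forest, and the last $r$ rows meet all columns. Thus $D\le r$. The row maxima of this plan sum to $qm^2+r^2$.

For any feasible matrix, assign each row to a column where it attains its maximum. A column assigned $c$ rows contributes at most $\min\{cm,n\}$ to the sum of row maxima. This function of $c$ is concave, and the counts sum to $n$. The total is therefore largest when $r$ counts equal $q+1$ and the others equal $q$. It is then

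$$rn+(m-r)qm=qm^2+r^2.$$

So our plan minimizes $R$.

### D.3 The Fewest Covering Rows

Let $T$ be a set of $D$ rows meeting all columns of a plan, and delete it from the support forest. Suppose a remaining component $C$ has $k_C\ge1$ columns and $l_C$ rows. Put $y_C=l_C-qk_C$. The mass that $C$ receives from $T$ is

$$k_Cn-l_Cm=k_Cr-my_C>0.$$

These masses sum to $Dm$, so $\sum_Cy_C=r-D$.

Let $h=\lfloor m/r\rfloor\ge1$. Positivity of the mass gives $hy_C<k_C$, and hence $hy_C\le k_C-1$.

Now contract each component in the original forest. If there are $c$ components, we obtain a forest with $D+c$ nodes. It has at least $m$ edges, because every column meets $T$. Thus $m-c\le D-1$, and

$$h(r-D)\le\sum_C(k_C-1)=m-c\le D-1.$$

Rearranging gives $D\ge r-(r-1)/(h+1)$, which completes (3).

It remains to check the exact values.

- If $r(r-1)\le m$, then $h\ge r-1$. So $D>r-1$, and $D=r$.
- If $r\mid m$, take $s=m/r$ and $t=0$ in (2). Then $D\ge m/\kappa\ge r$.
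- If $r=m-1$, divide $[0,nm]$ into $n$ equal row intervals and, separately, into $m$ equal column intervals. The overlap lengths form a plan, the northwest-corner vertex. Since $\gcd(n,m)=1$, any two consecutive columns share a row. Hence $D\le\lceil m/2\rceil$, and (3) gives equality. ∎
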